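\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\median}{median}

\begin{document}
\title{A Short Proof that Convex Relaxation Recovers the Mogstad--Santos--Torgovitsky Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Ura and Zhang: when treatment follows a threshold-crossing model, their convex-relaxation bounds on a large class of policy relevant treatment effects equal the bounds of Mogstad, Santos, and Torgovitsky (2018). We clip an integrated treatment response curve between two lines supplied by the relaxation, and then differentiate. Neither set of bounds is computed and no extreme value of the propensity score is used, so one argument covers all distributions of the instruments and covariates. The proof needs only that the threshold-crossing program be feasible, and it allows arbitrary restrictions on the integrated response functions.

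\medskip
\begin{description}
\item[Keywords:] Instrumental variables, threshold crossing, convex relaxation, partial identification, Lipschitz functions
\end{description}
\end{abstract}

\section{Introduction}

Instrumental variables (IVs) usually identify policy relevant treatment effects (PRTEs) only up to bounds. In the threshold-crossing model of \citet{HV1999,HV2005}, \citet*[hereafter MST]{MST2018} obtain such bounds from a linear program in the marginal treatment response functions. \citet[hereafter UZ]{UZ2024} drop threshold crossing and let the unobserved heterogeneity be multidimensional. Their program is bilinear, and they make it linear with the relaxation of \citet{McCormick1976}.

Dropping an assumption and relaxing a program could each widen the bounds. The main theorem of UZ, their Theorem 6, says that neither does.\footnote{We number the results of UZ as in the revised version, whose Section 3.3 compares their bounds with those of MST.} If the data come from a threshold-crossing model and the weights of the target parameter do not involve the unobserved heterogeneity, then the two programs give the same bounds. The hard direction is to turn a solution of the relaxed program into a solution of the MST program. UZ do this by way of closed-form bounds evaluated at the largest and smallest propensity scores, using three auxiliary lemmas and a theorem of \citet{HV2001}.

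This paper does it with one formula. Let the outcome lie in $[y^L,y^U]$. Let $g$ be any treated response function that fits the data in the MST program, and let $\mu$ be any mean treated outcome that the relaxation allows. Form the curve
\[
t\longmapsto\median\Big\{\mu-y^U(1-t),\ \int_0^tg(u)\,du,\ \mu-y^L(1-t)\Big\}.
\]
It runs from $0$ to $\mu$ with slopes in $[y^L,y^U]$. The relaxed constraints say that at the observed propensity scores the median is the middle entry. The derivative of the curve is therefore a response function that still fits the data and has mean $\mu$.

This argument has three advantages. First, it computes neither set of bounds, so there are no closed forms to derive, prove sharp, or compare. Second, the construction does not refer to the distribution of the instruments. It does not matter whether the extreme propensity scores are attained, and measurability in the covariates is immediate. Third, it matches the integrated response functions exactly, so shape restrictions on them need no separate proof. Beyond elementary measure theory, we use only the fact that a Lipschitz function is the integral of its derivative.

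Section \ref{sec:lit} reviews earlier proofs, and Section \ref{sec:model} sets up the model. Section \ref{sec:id} defines the two programs, proves the clipping lemma, and states the theorem. Section \ref{sec:conclusion} concludes. The remaining proofs are in the appendix.

\subsection{Related Literature}\label{sec:lit}

Our starting point is UZ, and three easy observations are taken from them. The target depends only on the integrated response functions (their Lemma 3). Integrating McCormick's inequalities gives inequalities of the form in \citet{Manski1990} (their Lemma 4). Candidates that are constant in the unobserved heterogeneity suffice for the relaxation (their Proposition 1). We rederive what we need of each in a line or two. Our contribution is the clipping lemma, which replaces the rest of their argument, including their Lemma 5 and its appeal to \citet[Theorem 2]{HV2001}.

It has long been known that threshold crossing, or IV monotonicity, does not tighten the bounds on average potential outcomes when it is compatible with the data; see \citet{BP1997}, \citet{HV2001}, and \citet{Kitagawa2021}. \citet{BHMSV2024} prove this for a generalized monotonicity condition when all variables have finite support. The conclusion that the stronger model gives either an empty set or an unchanged set appears in their work, and we do not claim it as a new phenomenon. The proofs of Heckman and Vytlacil and of Bai et al.\ locate the instrument value that most encourages each treatment, derive the sharp bounds at that value, and show that Manski's bounds reduce to them. Our proof has none of these three steps.\footnote{The preprint ``Quantifying Identifying Power on a Common Domain'' (arXiv:2612.35819) also avoids closed forms. It checks the absence of identifying power in a given finite model by solving linear programs.}

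The tools behind the lemma are classical. The slope restriction that a bounded outcome places on mean outcomes, as functions of the propensity score, underlies the specification test of \citet{FLL2023}. \citet{Marx2020} describes identified sets through integrated response curves and their derivatives. He and \citet{TBS2026} use the full outcome distributions, whereas the programs studied here use conditional means. Building Lipschitz functions from maxima and minima of simpler ones goes back to \citet{McShane1934}. We are not aware of an earlier use of this device to compare the two sets of bounds.

\section{Model Setup and Target Parameters}\label{sec:model}

We observe a treatment $D\in\{0,1\}$, an outcome $Y=Y_D$, and a vector $Z=(Z_0,X)\in\mathcal Z$ of instruments $Z_0$ and covariates $X\in\mathcal X$. The distribution of $Z$ is unrestricted. The potential outcomes $Y_0$ and $Y_1$ take values in a bounded interval $[y^L,y^U]$. All functions are Borel measurable, and relations between random variables hold almost surely. For $d=0,1$, write
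\[
p_d(z)=\Pb(D=d\mid Z=z),\qquad q_d(z)=\E\big[Y1\{D=d\}\mid Z=z\big],
\]
and let $p=p_1$ be the propensity score. The first assumption below is the model of UZ, and the second is that of MST. We impose each only where we say so.

\begin{assumption}\label{a:UZ}
There is a random vector $V$, uniform on $\mathcal V=[0,1]^K$ given $Z$, such that $\E[Y_d\mid D,Z,V]=\E[Y_d\mid X,V]$ for $d=0,1$.
\end{assumption}

\begin{assumption}[Threshold crossing]\label{a:MST}
There is a random variable $U$, uniform on $[0,1]$ given $Z$, such that $D=1\{U\le p(Z)\}$ and $\E[Y_d\mid D,Z,U]=\E[Y_d\mid X,U]$ for $d=0,1$.
\end{assumption}

Given identified, integrable weights $\omega^\star_{dd'}(Z)$, the target parameter is
\[
\beta^\star=\sum_{d,d'\in\{0,1\}}\E\big[\omega^\star_{dd'}(Z)\,Y_d\,1\{D=d'\}\big].
\]
This is the class covered by Theorem 6 of UZ. It contains the average treatment effect, the average effects on the treated and on the untreated, and the average selection bias.

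\subsection{Shape Restrictions}

Each program below produces candidates $(\mu_0,\mu_1)$ for the functions $x\mapsto\E[Y_d\mid X=x]$. We describe a shape restriction by a set $\mathcal R$ of admissible pairs, such as $\{(\mu_0,\mu_1):\mu_1\ge\mu_0\}$. UZ take $\mathcal R$ to be defined by linear restrictions. Here it is arbitrary, and the set of all pairs gives the unrestricted case.

\section{Identification Analysis}\label{sec:id}

We first write down the two programs under the conditions of Theorem 6 of UZ. Appendix \ref{app:dictionary} checks that our notation describes the same programs as theirs.

\subsection{The Convex-Relaxation Bounds}

A candidate $m=(m_0,m_1,m_D,m_{0D},m_{1D})$ consists of response functions $m_d:\mathcal V\times\mathcal X\to[y^L,y^U]$, a selection probability $m_D:\mathcal V\times\mathcal Z\to[0,1]$, and functions $m_{dD}:\mathcal V\times\mathcal Z\to\mathbb R$. Write $\pi_1=m_D$ and $\pi_0=1-m_D$. Under Assumption \ref{a:UZ}, the true candidate $m_\Pb$ has
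\[
m_d(v,x)=\E[Y_d\mid V=v,X=x],\qquad m_D(v,z)=\E[D\mid V=v,Z=z],\qquad m_{dD}=m_d\pi_d.
\]
The relaxation replaces the last equation by McCormick's inequalities
\begin{equation}\label{eq:mccormick}
y^L\pi_d\le m_{dD}\le y^U\pi_d,\qquad y^L(1-\pi_d)\le m_d-m_{dD}\le y^U(1-\pi_d).
\end{equation}
The data require
\begin{equation}\label{eq:dataUZ}
\int_{\mathcal V}\pi_d(v,Z)\,dv=p_d(Z),\qquad\int_{\mathcal V}m_{dD}(v,Z)\,dv=q_d(Z).
\end{equation}
Let $\mathcal M^r$ be the set of candidates satisfying \eqref{eq:mccormick} and \eqref{eq:dataUZ} for $d=0,1$. Put $\bar m_d(x)=\int_{\mathcal V}m_d(v,x)\,dv$ and $\bar m=(\bar m_0,\bar m_1)$. The convex-relaxation bounds are the infimum and supremum of
\[
\Gamma^\star(m)=\sum_{d}\E\int_{\mathcal V}\Big[\omega^\star_{dd}(Z)\,m_{dD}(v,Z)+\omega^\star_{d,1-d}(Z)\big(m_d(v,X)-m_{dD}(v,Z)\big)\Big]dv
\]
over all $m\in\mathcal M^r$ with $\bar m\in\mathcal R$. For completeness, we record that they are valid without threshold crossing (UZ, Theorem 4).

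\begin{proposition}\label{prop:valid}
Under Assumption \ref{a:UZ}, $m_\Pb\in\mathcal M^r$ and $\Gamma^\star(m_\Pb)=\beta^\star$.
\end{proposition}

\subsection{The MST Bounds}

Let $I_1(z)=[0,p(z)]$ and $I_0(z)=(p(z),1]$, so that $I_d(z)$ has length $p_d(z)$. Let $\mathcal G$ be the set of pairs $g=(g_0,g_1)$ of functions $g_d:[0,1]\times\mathcal X\to[y^L,y^U]$ satisfying
\begin{equation}\label{eq:dataMST}
\int_{I_d(Z)}g_d(u,X)\,du=q_d(Z),\qquad d=0,1.
\end{equation}
Put $\bar g_d(x)=\int_0^1g_d(u,x)\,du$ and $\bar g=(\bar g_0,\bar g_1)$. The MST bounds are the infimum and supremum of
\[
\tilde\Gamma^\star(g)=\sum_{d,d'}\E\Big[\omega^\star_{dd'}(Z)\int_{I_{d'}(Z)}g_d(u,X)\,du\Big]
\]
over all $g\in\mathcal G$ with $\bar g\in\mathcal R$.

\subsection{No Loss of Identification Power}

The following lemma changes the total integral of a response function to a prescribed value. It preserves every partial integral from which that value can still be reached.

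\begin{lemma}[Clipping]\label{lem:clip}
For any $f:[0,1]\times\mathcal X\to[y^L,y^U]$ and $\mu:\mathcal X\to[y^L,y^U]$, there is a function $h:[0,1]\times\mathcal X\to[y^L,y^U]$ such that $\int_0^1h(u,x)\,du=\mu(x)$ for every $x$, and $\int_0^th(u,x)\,du=\int_0^tf(u,x)\,du$ for every $(t,x)$ satisfying
\begin{equation}\label{eq:reach}
y^L(1-t)\le\mu(x)-\int_0^tf(u,x)\,du\le y^U(1-t).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:clip}]
For $t\in[0,1]$, define
\[
H(t,x)=\median\Big\{\mu(x)-y^U(1-t),\ \int_0^tf(u,x)\,du,\ \mu(x)-y^L(1-t)\Big\}.
\]
Whenever \eqref{eq:reach} holds, the median is the middle entry. This includes $t=0$, so $H(0,x)=0$. At $t=1$ the outer entries both equal $\mu(x)$, so $H(1,x)=\mu(x)$.

When $t$ increases by $\delta>0$, each entry changes by an amount in $[y^L\delta,y^U\delta]$, and hence so does the median. Therefore
\[
h(t,x)=\limsup_{n\to\infty}\,n\big[H(t+1/n,x)-H(t,x)\big]\quad(t<1),\qquad h(1,x)=y^L,
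\]
defines a measurable function with values in $[y^L,y^U]$. Since $H(\cdot,x)$ is Lipschitz and vanishes at $0$, we have $\int_0^th(u,x)\,du=H(t,x)$ for all $t$. Both claims follow.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $\mathcal G$ is nonempty, as it is under Assumption \ref{a:MST}. Then, for every $\mathcal R$,
\[
\big\{\Gamma^\star(m):m\in\mathcal M^r,\ \bar m\in\mathcal R\big\}=\big\{\tilde\Gamma^\star(g):g\in\mathcal G,\ \bar g\in\mathcal R\big\}.
\]
In particular, the convex-relaxation bounds equal the MST bounds.
\end{theorem}

Theorem \ref{thm:main} contains Theorem 6 of UZ, including its statement about shape restrictions. The link with Lemma \ref{lem:clip} is that the second pair of inequalities in \eqref{eq:mccormick}, once integrated over $v$, is exactly \eqref{eq:reach} at $t=p_d(Z)$.

An example shows how the construction differs from the usual one. Let $[y^L,y^U]=[0,1]$, omit $X$, take $g_1\equiv0.4$, and let $p(Z)$ be uniform on $(0.2,0.5)$. Suppose we want the mean treated outcome to be $\mu=0.6$. The construction in UZ finds the extreme propensity score $0.5$ and solves for the constant, here $0.8$, to be used beyond it. Clipping gives $H(t)=\max\{0.4t,\,t-0.4\}$, whose slope changes from $0.4$ to $1$ at $t=2/3$. This curve is built from $g_1$ and $\mu$ alone.

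Because only feasibility is assumed, the theorem also describes what happens when threshold crossing fails.

\begin{corollary}\label{cor:dichotomy}
Suppose that Assumption \ref{a:UZ} holds and $\bar m_\Pb\in\mathcal R$. Then the MST bounds are either empty, or equal to the convex-relaxation bounds and contain $\beta^\star$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The agreement between the convex-relaxation and MST bounds rests on the fact that a median of three curves with slopes in $[y^L,y^U]$ again has slopes in $[y^L,y^U]$. McCormick's inequalities place the data between two lines. Clipping any feasible curve to those lines changes its endpoint to the desired value and leaves its fit to the data intact. Threshold crossing is needed only to supply one feasible curve.

\appendix
\section*{Supplemental Appendix}
Appendix \ref{app:dictionary} matches our notation with the hypotheses of UZ. Appendix \ref{app:proofs} contains the proofs.

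\section{Correspondence with the Original Statement}\label{app:dictionary}

\noindent\textbf{Condition (i) of UZ} uses all square-integrable IV-like functions $s$ and $\tilde s$ in the constraints
\begin{align*}
\E\big[s(Z)(YD,\,Y(1-D),\,D)\big]&=\E\Big[s(Z)\int_{\mathcal V}(m_{1D},m_{0D},m_D)(v,Z)\,dv\Big],\\
\E\big[\tilde s(D,Z)Y\big]&=\sum_d\E\Big[\tilde s(d,Z)\int_{I_d(Z)}g_d(u,X)\,du\Big].
\end{align*}
These follow from \eqref{eq:dataUZ} and \eqref{eq:dataMST} by iterated expectations. For the converse, take $s$, or $\tilde s(d,\cdot)$, to be the difference of the two sides of the equation to be shown. That difference then has zero mean square.

\medskip
\noindent\textbf{Conditions (ii) and (iii)} say that the weights depend only on $Z$, and that MST weight $g_d$ by $\sum_{d'}\omega^\star_{dd'}(Z)1\{u\in I_{d'}(Z)\}$. This gives our $\Gamma^\star$ and $\tilde\Gamma^\star$.

\medskip
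\noindent\textbf{Condition (iv)} builds the relaxation from the bounds $y^L\le m_d\le y^U$ and $0\le m_D\le1$. The eight resulting inequalities are \eqref{eq:mccormick} for $d=0,1$. They have $y^L$ and $y^U$ as coefficients, so these numbers must be finite.

\medskip
\noindent\textbf{Parameter spaces.} As in the proof in UZ, the spaces are limited only by the ranges of the functions and by $\mathcal R$. UZ also require $m_{dD}\in[y^L,y^U]$ and maintain that $m_\Pb$ satisfies this. Adding that requirement does not affect our proof, because the only candidate we construct has $m_{dD}=q_d(Z)=\int_{\mathcal V}m_{\Pb,dD}(v,Z)\,dv$, which is then in $[y^L,y^U]$.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:valid}]
Take $m=m_\Pb$. Multiplying $y^L\le m_d\le y^U$ by $\pi_d$ and by $1-\pi_d$ gives \eqref{eq:mccormick}. By Assumption \ref{a:UZ}, $\E[Y_d1\{D=d'\}\mid Z,V]=m_d(V,X)\pi_{d'}(V,Z)$, while $\Pb(D=d\mid Z,V)=\pi_d(V,Z)$ by definition. Integrating out the uniform $V$ gives \eqref{eq:dataUZ} and $\Gamma^\star(m)=\beta^\star$.
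\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under Assumption \ref{a:MST}, the functions $g_d(u,x)=\E[Y_d\mid U=u,X=x]$ satisfy $q_d(Z)=\E[g_d(U,X)1\{U\in I_d(Z)\}\mid Z]$, which is \eqref{eq:dataMST}. So $\mathcal G$ is nonempty in that case.

By \eqref{eq:dataUZ} and \eqref{eq:dataMST}, both objectives equal
\[
\sum_d\E\Big[\omega^\star_{dd}(Z)\,q_d(Z)+\omega^\star_{d,1-d}(Z)\big(\mu_d(X)-q_d(Z)\big)\Big]
\]
on their feasible sets, with $\mu=\bar m$ and $\mu=\bar g$, respectively. It therefore suffices to show that $\{\bar m:m\in\mathcal M^r\}=\{\bar g:g\in\mathcal G\}$.

First, given $g\in\mathcal G$, define a candidate that is constant in $v$ by
\[
m_d=\bar g_d(x),\qquad m_D=p(z),\qquad m_{dD}=\int_{I_d(z)}g_d(u,x)\,du.
\]
Then $\bar m=\bar g$, and \eqref{eq:dataMST} gives \eqref{eq:dataUZ}. Also \eqref{eq:mccormick} holds, because $m_{dD}$ and $m_d-m_{dD}$ are integrals of $g_d\in[y^L,y^U]$ over sets of length $\pi_d$ and $1-\pi_d$. Hence $m\in\mathcal M^r$.

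Second, given $m\in\mathcal M^r$, integrate the second pair of inequalities in \eqref{eq:mccormick} over $v$ and use \eqref{eq:dataUZ}:
\begin{equation}\label{eq:integrated}
y^L\big(1-p_d(Z)\big)\le\bar m_d(X)-q_d(Z)\le y^U\big(1-p_d(Z)\big).
\end{equation}
Fix any $g\in\mathcal G$, and let $h_1$ be given by Lemma \ref{lem:clip} with $f=g_1$ and $\mu=\bar m_1$. By \eqref{eq:dataMST} and \eqref{eq:integrated}, condition \eqref{eq:reach} holds at $(t,x)=(p_1(Z),X)$. Thus $\bar h_1=\bar m_1$ and
\[
\int_{I_1(Z)}h_1(u,X)\,du=\int_{I_1(Z)}g_1(u,X)\,du=q_1(Z).
\]
The reflection $u\mapsto1-u$ carries $I_0(z)$ to $[0,p_0(z))$. The same argument applied to $f(u,x)=g_0(1-u,x)$ and $\mu=\bar m_0$, followed by reflecting back, gives $h_0$ with $\bar h_0=\bar m_0$ and $\int_{I_0(Z)}h_0(u,X)\,du=q_0(Z)$. Hence $(h_0,h_1)\in\mathcal G$ and $(\bar h_0,\bar h_1)=\bar m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dichotomy}]
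If the MST bounds are nonempty, then so is $\mathcal G$, and Theorem \ref{thm:main} applies. The common bounds contain $\beta^\star$ by Proposition \ref{prop:valid}.
\end{proof}

\end{document}
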